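\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\TLM}{\mathrm{TLM}}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}
\title{Loss of Dominance and Undecidability in Bound Tightening with QC Relaxations of the Optimal Power Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Optimization-based bound tightening (OBBT) repeatedly shrinks the voltage and angle bounds of the AC Optimal Power Flow (AC-OPF) problem and rebuilds a convex relaxation on the new bounds. Sundar et al.\ ran it with three quadratic convex (QC) relaxations, one of which dominates the other two on every fixed set of bounds. This article asks whether the dominance survives the iteration, and whether the outcome of the iteration can be predicted. Both answers are negative. There is an instance on which the two weaker relaxations close the optimality gap in two rounds, while the strongest leaves a gap of 100\% forever. There is also a fixed lossless network on which, given rational angle limits, it is undecidable whether OBBT terminates and whether its limiting gap is 0\% or 100\%. Both effects come from the tangent cuts of the sine envelope, and a monotone version of the relaxations restores dominance.
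\end{abstract}

\section*{Nomenclature}
\noindent\textbf{Sets and Parameters}\\
$b_{ij}>0$ - inverse reactance of branch $ij$\\
$B$ - box of bounds on voltage magnitudes and phase angle differences\\
$[l,u]$, $m$ - angle bounds of a branch, and $\max(|l|,|u|)$\\
$\Omega_R(B)$ - feasible set of relaxation $R\in\{\RM,\LM,\TLM\}$ built on $B$\\
$B^t$, $f^t$ - box after $t$ rounds, and minimum cost over $\Omega_R(B^t)$\\
$f^*$ - optimal AC-OPF cost\\
$D=1/4$, $\eta=10^{-4}$ - constants of the constructions

\medskip
\noindent\textbf{Continuous variables}\\
$v_i$, $\theta_i$ - voltage magnitude and angle at bus $i$, with $\theta_{ij}=\theta_i-\theta_j$\\
$w_i$, $W_{ij}=W^R_{ij}+\bm iW^I_{ij}$ - lifted variables for $v_i^2$ and $v_iv_je^{\bm i\theta_{ij}}$\\
$c_{ij}$, $s_{ij}$ - lifted variables for $\cos\theta_{ij}$ and $\sin\theta_{ij}$

\medskip
\noindent\textbf{Notation} Angles are in radians and $\|\cdot\|$ is the maximum norm. The chord $\ch_g$ is the affine function that agrees with $g$ at both ends of the current interval. Subscripts are dropped when they are clear.

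\section{Introduction}
Convex relaxations of the AC Optimal Power Flow (AC-OPF) problem, such as the quadratic convex (QC) relaxation \cite{Hijazi}, are built from variable bounds. Optimization-based bound tightening (OBBT) minimizes and maximizes each variable over the relaxation, rebuilds the relaxation, and repeats. Earlier work on such iterations falls into three groups: (i) computational studies, in which OBBT nearly closes the gap on most AC-OPF benchmarks \cite{Coffrin15,Sundar,Gopinath}, (ii) descriptions of the limit as a fixed point \cite{Caprara,Coffrin15}, and (iii) complexity results for the simpler method of bound propagation. In the last group, the limit for linear constraints is given by a linear program when the variables are continuous \cite{Belotti}, and deciding whether it is nonempty is NP-complete when they are integer \cite{Bordeaux}. The theory in (ii) and (iii) rests on monotonicity, meaning that smaller bounds never lead to weaker deductions.

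Sundar et al.\ \cite{Sundar} compare three QC relaxations, RM, LM and TLM. They show that TLM dominates the others on any given bounds, and they read their OBBT experiments as a confirmation of this dominance. A few entries point the other way. On case30\_as\_api, for example, the final gap is $0.72\%$ for RM and $0.80\%$ for TLM, which they attribute to floating-point error. This raises the question of whether a stronger relaxation can end with a worse result in exact arithmetic, and more generally of what can be said about where the iteration ends. We show that

\begin{enumerate}
\item Dominance can be reversed completely. On one instance RM and LM certify global optimality after two rounds, and TLM never improves on the trivial lower bound.
\item With any of the three relaxations, OBBT simulates a counter machine at one step per round. Its termination is undecidable, and no algorithm approximates its limit.
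\item A monotone version of the relaxations preserves dominance in every round.
\end{enumerate}

To our knowledge, the second item is the first undecidability result for the limit of a bound-tightening procedure. The third is the standard fixed-point argument, included to identify the cause of the first two. Three tools are borrowed. Lossless unit-voltage networks with two-state components were used for NP-hardness by Bienstock and Verma \cite{Bienstock}. Simulating machines by piecewise linear maps is classical \cite{Koiran}. Removing subtraction by a common offset follows Balaji et al.\ \cite{Balaji}, who credit the device to Allender et al.

\section{Bound Tightening with the QC Relaxations}
This section recalls the models and the algorithm of \cite{Sundar} for lossless networks and states the main results.

\subsection{AC Optimal Power Flow}
The flows on a lossless branch are
\begin{equation}\label{eq:flow}
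p_{ij}=-p_{ji}=b_{ij}W^I_{ij},\quad q_{ij}=b_{ij}(w_i-W^R_{ij}),\quad q_{ji}=b_{ij}(w_j-W^R_{ij}).
\end{equation}
The active and reactive injections at a bus are the sums of its outgoing flows, and they must lie in given intervals. The magnitudes and angle differences must lie in a given box $B^0$, with angle limits in $[-\pi/2,\pi/2]$. A reference bus has angle zero. A point is \emph{AC-feasible} if, in addition, $w_i=v_i^2$ and $W_{ij}=v_iv_je^{\bm i\theta_{ij}}$. In our instances the cost is the active injection at one bus, and the thermal limits are too large to bind.

\subsection{The Three QC Relaxations}
Write the tangent to the sine at $m/2$ as
\[
T_m(\theta)=\sin\tfrac m2+\left(\theta-\tfrac m2\right)\cos\tfrac m2 .
\]
On each branch, all three relaxations restrict $c$ and $s$ to the ranges of $\cos$ and $\sin$ on $[l,u]$, and impose
\begin{subequations}\label{eq:env}
\begin{align}
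&\ch_{\cos}(\theta)\le c\le 1-\frac{1-\cos m}{m^2}\,\theta^2,\label{eq:cos}\\
&-T_m(-\theta)\le s\le T_m(\theta),\label{eq:tan}\\
&s\ge\ch_{\sin}(\theta)\ \text{ if } l\ge0,\qquad s\le\ch_{\sin}(\theta)\ \text{ if } u\le 0.\label{eq:chord}
\end{align}
\end{subequations}
If $l=u$, the ranges fix $c$ and $s$, and \eqref{eq:env} is omitted. The relaxations also bound $w_i$ between $v_i^2$ and its chord. They impose $|W_{ij}|^2\le w_iw_j$, which is equivalent to the current constraints of \cite{Sundar}, and the two lifted nonlinear cuts (LNCs) of \cite{Coffrin17}. The LNCs are valid linear inequalities in $(w_i,w_j,W_{ij})$, and they do not involve $W^I$ when $l=-u$.

The relaxations differ in their treatment of $W^R=v_iv_jc$ and $W^I=v_iv_js$.
\begin{itemize}
\item RM applies McCormick envelopes to $\rho=v_iv_j$, $W^R=\rho c$ and $W^I=\rho s$.
\item LM writes each trilinear term and its three factors as a convex combination of their values at the eight corners of the bounds. The two sets of multipliers assign average values $\rho^c$ and $\rho^s$ to $v_iv_j$.
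\item TLM adds the linking constraint $\rho^c=\rho^s$ to LM.
\end{itemize}
A TLM point satisfies the RM constraints with $\rho=\rho^c=\rho^s$. This gives the dominance result of \cite{Sundar}: in the common variables,
\begin{equation}\label{eq:dom}
\Omega_{\TLM}(B)\subseteq\Omega_{\RM}(B)\cap\Omega_{\LM}(B)\quad\text{for every } B .
\end{equation}

\subsection{The OBBT Algorithm}
A round of OBBT \cite[Algorithm 1]{Sundar} minimizes and maximizes every $v_i$ and $\theta_{ij}$ over $\Omega_R(B^t)$. The results form $B^{t+1}$, and the algorithm stops when $B^{t+1}=B^t$. The boxes are nested and contain all AC-feasible points. The variant GO-OBBT also requires the cost to be at most that of a known feasible point. The optimality gap after $t$ rounds is $(f^*-f^t)/f^*$. We assume exact arithmetic throughout.

\subsection{Theoretical Properties of the OBBT Iterates}
Both theorems hold for OBBT and for GO-OBBT.

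\begin{thm}\label{thm:rev}
There is a feasible lossless instance with rational data and $f^*>0$ on which RM and LM give $f^t=f^*$ for all $t\ge2$, whereas TLM gives $f^t=0$ for all $t$.
\end{thm}
\begin{proof} See Sec.~\ref{sec:rev}. \end{proof}

A two-counter machine has finitely many states and two nonnegative integer counters. A step depends on the state and on which counters are zero. It selects a new state and changes each counter by at most one. On input $n$ the machine starts in a fixed non-halting state with counters $(n,0)$. The halting state is never left.

\begin{thm}\label{thm:und}
For every two-counter machine there is a lossless network with rational data, unit voltage magnitudes and a distinguished branch angle $y$, with the following property. From $n$ one can compute rational angle limits for which the instance is feasible, $f^*=\sin\frac12$, and each of the three relaxations behaves as follows.
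\begin{enumerate}
\item[(a)] If the machine has not halted on input $n$ within $t$ steps, then $f^t=0$, $B^{t+1}\ne B^t$, and $y$ has bounds $[0,\frac12]$ in $B^{t+1}$.
\item[(b)] If it halts after $N$ steps, then $f^t=f^*$ for $t>N$. Moreover, $B^{N+2}=B^{N+3}$ is the smallest box containing the AC-feasible set, and it fixes $y=0$.
\end{enumerate}
\end{thm}
\begin{proof} See Sec.~\ref{sec:und}. \end{proof}

\begin{cor}
On one fixed network, with the angle limits as input, no algorithm decides whether OBBT terminates. No algorithm finds the limiting bounds with error less than $\frac14$, or the limiting gap with error less than 50 percentage points. No computable function of the input bounds the length of the terminating runs.
\end{cor}
\begin{proof}
There is a two-counter machine whose set of halting inputs is undecidable \cite{Minsky}. By Theorem~\ref{thm:und}, any of these algorithms or bounds would decide that set. \qed
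\end{proof}

In practice OBBT is stopped once no bound moves by more than a tolerance. Such a rule limits the number of rounds to a computable value. Hence no positive tolerance computed from the instance can guarantee a result close to the limit.

Both theorems come from the identity
\begin{equation}\label{eq:der}
\frac{\partial}{\partial m}T_m(\theta)=\tfrac12\left(\tfrac m2-\theta\right)\sin\tfrac m2 .
\end{equation}
Reducing $m$ strengthens the upper cut in \eqref{eq:tan} to the left of $m/2$ and weakens it to the right. A tighter bound can therefore remove a cut that a later round needs.

\section{Building Blocks}
\subsection{Networks from Sine Inequalities}\label{sec:enc}
A \emph{unit} bus has magnitude fixed at 1. A \emph{free} bus is a unit bus whose injection limits are too wide to bind. Unless stated otherwise, injection limits do not bind and $b_{ij}=1$.

Between unit buses, all three relaxations give $W=c+\bm is$. Let $K[l,u]$ be the set of pairs $(\theta,s)$ for which some $c$ satisfies the constraints of such a branch. This set is convex, contains the graph of the sine on $[l,u]$, and satisfies $K[-u,-l]=-K[l,u]$.

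Consider variables $z_j$ with rational ranges, rational bounds on differences $z_j-z_k$, and inequalities
\begin{equation}\label{eq:sine}
\sum_k b_k\sin(z_{j_k}+a_k)\le0\quad\text{or}\quad\sum_k b_k\sin(z_{j_k}+a_k)\ge0,
\end{equation}
with rational $a_k$ and rational $b_k>0$. Constant terms use the reference angle $z_0=0$. Such a system becomes a network as follows.
\begin{itemize}
\item Each $z_j$ is the angle of a free bus. Each range or difference bound is the angle limit of a branch between free buses, with unused limits set to $\pm3/2$. These branches restrict only the angles.
\item Each inequality has a unit bus $r$, joined to the reference by a branch with angle fixed at zero. This branch carries no power. Term $k$ has a new free bus, joined to bus $j_k$ at the fixed angle $a_k$. The new bus is joined to $r$ by a branch with coefficient $b_k$, whose limits are the range of $z_{j_k}+a_k$. A sign restriction on the active injection at $r$ gives \eqref{eq:sine}.
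\item A cost $\sin z_j$ is the active injection at a new unit bus. This bus is joined to bus $j$ at angle zero, and to the reference by a branch with the limits of $z_j$.
\end{itemize}
Branches whose angles differ by a constant keep matching bounds under OBBT, so we may speak of the bounds of a variable. Each relaxation replaces every occurrence of a sine by its own variable $s$, restricted to the corresponding set $K$. The exact sine is always an admissible value. We will also need three kinds of inexact values.

\begin{lem}\label{lem:K}
For $0\le\xi\le\eta$ and $0\le x\le\xi/2$,
\begin{enumerate}
\item[(a)] $(0,\sin\xi)\in K[-D,\xi]$,
\item[(b)] $(x-D,\ x\cos D-\sin D)\in K[-2D,\xi-D]$,
\item[(c)] $(D\pm\eta,\ T_{2D+\xi}(D\pm\eta))\in K[D/2,2D+\xi]$.
\end{enumerate}
\end{lem}

\subsubsection{Proof of Lemma~\ref{lem:K}}
In each case we choose $c+\bm is=e^{\bm i\theta'}$ with $\theta'\in[l,u]$. The ranges, the cone constraint and the LNCs then hold, and only \eqref{eq:env} must be checked.

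Part (a) is trivial for $\xi=0$. Otherwise take $\theta'=\xi$. Then $\ch_{\cos}(0)\le\cos\xi\le1$ and $0\le\sin\xi<6\cdot10^{-4}<T_D(0)$, and \eqref{eq:chord} does not apply.

Next let $0\le l\le\theta\le u\le1$ and $g=(\theta-l)(u-\theta)$. We claim that
\begin{equation}\label{eq:claim}
(2\theta-u)^2\le g\quad\Longrightarrow\quad(\theta,T_u(\theta))\in K[l,u].
\end{equation}
We have $\theta+g/4\le u$, and $\cos\ge\frac12$ on $[0,1]$. By Taylor's theorem,
\[
\sin\theta\le T_u(\theta)\le\sin\theta+g/8\le\sin(\theta+g/4).
\]
Thus $T_u(\theta)=\sin\theta'$ for some $\theta'\in[\theta,\theta+g/4]$. Since $\cos''\le-\frac12$,
\[
\ch_{\cos}(\theta)\le\cos\theta-g/4\le\cos\theta'\le\cos\theta,
\]
which gives \eqref{eq:cos}. The lower bounds on $s$ hold because $s\ge\sin\theta$, and the upper tangent holds with equality. This proves \eqref{eq:claim}.

For (b), apply \eqref{eq:claim} on $[D-\xi,2D]$ at $\theta=D-x$, where $4x^2\le xD\le g$, and change signs. For (c), use $(2\theta-u)^2\le9\eta^2\le(D/2-\eta)(D-\eta)\le g$. \qed

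\subsection{A Detector that Compares Two Bounds}
The \emph{detector} has two input angles $x_\pm$ and variables $y,\bar y\in[0,2D]$ and $\alpha_\pm\in[D/2,2D+\xi^0_\pm]$, where $\xi^0_\pm\in[0,\eta]$. Its constraints are
\begin{subequations}\label{eq:det}
\begin{align}
&\sin y+\sin\bar y\le\sin2D,\label{eq:d1}\\
&\sin(2D-y)+\sin(2D-\bar y)\le\sin2D,\label{eq:d2}\\
&\sin\alpha_++\sin\alpha_-\ge2\sin D,\label{eq:d3}\\
&\alpha_\pm\le D\pm\eta+\bar y,\qquad \alpha_\pm\le2D+x_\pm .\label{eq:d4}
\end{align}
\end{subequations}
Since the sine is odd, these have the form required in Sec.~\ref{sec:enc}. The cost of the whole instance is $\sin\bar y$. At $y=0$ and $\bar y=2D$, one of $\alpha_\pm$ can be $D/2$ while the other is $2D$, because $\sin\frac18+\sin\frac12>2\sin\frac14$.

A \emph{spurious point} is a choice of magnitudes and angles with
\[
(y,\bar y,\alpha_+,\alpha_-)=(2D,\,0,\,D+\eta,\,D-\eta)
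\]
that satisfies every AC constraint of the instance except \eqref{eq:d3}. Whether the relaxation accepts it depends on the sign of
\[
\Psi(\xi_+,\xi_-)=T_{2D+\xi_+}(D+\eta)+T_{2D+\xi_-}(D-\eta)-2\sin D .
\]
We have $\Psi(0,0)=0$. By \eqref{eq:der}, on $[0,\eta]^2$ the function $\Psi$ is strictly decreasing in $\xi_+$ and strictly increasing in $\xi_-$. As $|\partial_m^2T_m|\le1$ there,
\begin{equation}\label{eq:psi}
\left|\Psi(\xi_+,\xi_-)-\tfrac{\eta}{2}(\xi_--\xi_+)\sin D\right|\le\max(\xi_+,\xi_-)^2 .
\end{equation}

\begin{lem}\label{lem:det}
Consider a feasible instance containing the detector, and a box $B\subseteq B^0$ containing its AC-feasible points.
\begin{enumerate}
\item[(a)] Every AC-feasible point has $y=0$ and cost $f^*=\sin2D$. Every point of $\Omega(B)$ has $y+\bar y=2D$ and cost in $[0,f^*]$.
\item[(b)] If the upper bound of $y$ in $B$ is less than $2D$, then every point of $\Omega(B)$ has $y=0$ and cost $f^*$.
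\item[(c)] Let $\alpha_\pm$ have bounds $[D/2,2D+\xi_\pm]$ with $\xi_\pm\in[0,\eta]$. If $\Psi(\xi_+,\xi_-)<0$, then the maximum of $y$ over $\Omega(B)$ is less than $2D$. If $\Psi(\xi_+,\xi_-)\ge0$, then every spurious point in $B$ extends to a point of $\Omega(B)$ of cost zero.
\end{enumerate}
\end{lem}

By (a), the cost constraint of GO-OBBT is redundant on these instances. It therefore suffices to analyze OBBT.

\subsubsection{Proof of Lemma~\ref{lem:det}}
Let $\kappa=\sin(2D)/(2D)$. On every subinterval of $[0,2D]$, concavity and \eqref{eq:chord} give $s\ge\kappa\theta$. Hence the relaxed \eqref{eq:d1} gives $y+\bar y\le2D$, and the relaxed \eqref{eq:d2} gives $y+\bar y\ge2D$. Equality follows, and so the variable replacing $\sin y$ in \eqref{eq:d1} equals $\kappa y$. The cost variable lies in $[0,\sin2D]$ by its range, and it equals $\sin2D$ when $\bar y=2D$ by \eqref{eq:chord}.

At an AC-feasible point $\sin y=\kappa y$, so $y\in\{0,2D\}$. If $y=2D$, then $\bar y=0$, and \eqref{eq:d4} bounds the left side of \eqref{eq:d3} by $2\sin D\cos\eta$, which is too small. This proves (a).

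If the upper bound of $y$ is less than $2D$, strict concavity gives $s>\kappa y$ whenever $y>0$. This proves (b).

At a point of $\Omega(B)$ with $y=2D$, we have $\alpha_\pm\le D\pm\eta$. Then \eqref{eq:tan} and the relaxed \eqref{eq:d3} imply $\Psi\ge0$. Since $\Omega(B)$ is compact, the first claim of (c) follows. For the second, use Lemma~\ref{lem:K}(c) for the two terms on the left of \eqref{eq:d3}, and exact values everywhere else. \qed

\section{Proofs of Theorem~\ref{thm:rev} and Theorem~\ref{thm:und}}
\subsection{Proof of Theorem~\ref{thm:rev}}\label{sec:rev}
We feed the detector an angle that TLM bounds better than RM and LM do. The following result supplies it.

\begin{lem}\label{lem:path}
For every sufficiently small rational $\delta>0$, there is a lossless path with rational data between two free buses with the following properties. The angle difference $x$ between its ends is zero at some AC-feasible point. The maxima $\mu_R$ of $x$ over $\Omega_R(B^0)$ lie in $[0,2\delta]$ and satisfy $\mu_{\TLM}<\min(\mu_{\RM},\mu_{\LM})$.
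\end{lem}

Since $\Psi(0,\eta)>0$, we can choose $\delta\le\eta/2$ with $\Psi(2\delta,\eta)>0$. Attach the path to the reference bus, and let $x_+=x$ be the angle at its other end. We have $\Psi(\mu_{\TLM},0)\le0<\Psi(\mu_{\TLM},\eta)$, so $\Psi(\mu_{\TLM},\cdot)$ has a root in $[0,\eta)$. Any rational $\omega<\eta$ slightly above this root satisfies
\begin{equation}\label{eq:omega}
\Psi(\mu_{\TLM},\omega)>0,\qquad\Psi(\mu_{\RM},\omega)<0,\qquad\Psi(\mu_{\LM},\omega)<0 .
\end{equation}
Fix $x_-=\omega$, and set $\xi^0_+=2\delta$ and $\xi^0_-=\eta$.

With $x_+=y=0$ and $\bar y=2D$, both $(\alpha_+,\alpha_-)=(2D,D/2)$ and $(D/2,2D+\omega)$ are AC-feasible. Hence the bounds of $\alpha_\pm$ in $B^t$ are $[D/2,2D+\xi^t_\pm]$, with $\xi^t_+\ge0$ and $\xi^t_-\ge\omega$. By \eqref{eq:d4}, $\xi^t_-=\omega$ and $\xi^t_+\le\mu_R$ for $t\ge1$. In fact $\xi^1_+=\mu_R$. To see this, take a relaxed solution of the path with $x_+=\mu_R$, and complete it exactly with $y=0$, $\bar y=2D$, $\alpha_+=2D+\mu_R$ and $\alpha_-=2D$.

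For RM and LM, \eqref{eq:omega} and Lemma~\ref{lem:det}(c) show that the upper bound of $y$ in $B^2$ is less than $2D$. Lemma~\ref{lem:det}(b) gives $f^t=f^*$ for $t\ge2$.

For TLM, $\Psi(\xi^t_+,\xi^t_-)>0$ for all $t$. This holds for $t=0$ by the choice of $\delta$, and for $t\ge1$ by \eqref{eq:omega} and the monotonicity of $\Psi$. A spurious point with $x_+=0$ lies in $B^0$. Whenever it lies in $B^t$, it extends to a point of $\Omega_{\TLM}(B^t)$ of cost zero, and so it lies in $B^{t+1}$. Thus $f^t=0$ for all $t$. \qed

\subsubsection{Proof of Lemma~\ref{lem:path}}
The path consists of two sections that meet at a free bus. A section runs from a free bus through buses $1',1,2,2'$ to a free bus. Buses $1'$ and $2'$ are unit buses, and $v_1,v_2\in[0.9,1.1]$. Every branch other than $(1,2)$ has its angle fixed at zero. Write $\theta=\theta_{12}$ and $W=W_{12}$.

For $k=1,2$, each relaxation gives $W_{k'k}=v_k$, because the other factors are fixed. The reactive injection at $k'$ is then $1-v_k$. By fixing this injection we can prescribe $v_k$ without changing its initial bounds. The injections at bus 1 are $W^I$ and $2w_1-v_1-W^R$.

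\emph{First section.} Prescribe $v_1=1.1$ and $v_2=0.9$, and let $\theta\in[-\delta,\delta]$. At $\theta=\delta$, the lower tangent is $s\ge\tau$, where
\[
\tau=\tfrac{3\delta}{2}\cos\tfrac\delta2-\sin\tfrac\delta2=\sin\delta-\tfrac{3}{640}\delta^5+O(\delta^7).
\]
So $0<\tau<\sin\delta$ for small $\delta$. The pair $(\rho,s)=(0.99,\tau)$ is interior to $[0.81,1.21]\times[-\sin\delta,\sin\delta]$. Its McCormick envelope therefore admits a rational value $W^I=p$ with $0<p<0.99\tau$. Limit the active injection at bus 1 to at most $p$.

RM attains $\theta=\delta$. Start from the exact values at that angle, and replace $s$ by $\tau$ and $W^I$ by $p$. The cone constraint still holds, and the LNCs do not involve $W^I$. TLM does not attain $\theta=\delta$. Both magnitudes are at bounds, so its multipliers give $W^I=0.99s\ge0.99\tau>p$.

\emph{Second section.} Prescribe $v_1=v_2=1$, and let $\theta\in[0,\delta]$. Rational points are dense on the unit circle, so there is $\vartheta\in(0,\delta)$ with rational sine and cosine such that
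\[
0.99\le\frac{\sin\vartheta}{\sin\delta}<1<\frac{\cos\vartheta}{\cos\delta}\le1.01 .
\]
Limit the active and reactive injections at bus 1 to at most $\sin\vartheta$ and $1-\cos\vartheta$. As $w_1\ge1$, this forces $W^I\le\sin\vartheta$ and $W^R\ge\cos\vartheta$.

At $\theta=\delta$, \eqref{eq:env} forces $c=\cos\delta$ and $s=\sin\delta$, which are ends of their ranges. So $W^R=\rho^c\cos\delta$ and $W^I=\rho^s\sin\delta$, and the limits require $\rho^s<1<\rho^c$. TLM forbids this. In LM, put weights $\lambda,\frac12-\lambda,\frac12-\lambda,\lambda$ on the corners $(0.9,0.9)$, $(0.9,1.1)$, $(1.1,0.9)$, $(1.1,1.1)$. Both magnitudes average to 1, and their product averages to $0.99+0.04\lambda$, which covers $[0.99,1.01]$. Choosing $\lambda$ separately for the two terms gives $W=e^{\bm i\vartheta}$. With $w_1=w_2=1$, this satisfies the cone constraint, the LNCs and the injection limits. Hence LM attains $\theta=\delta$.

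In both sections $\theta=0$ is AC-feasible. The sections are independent, so $\mu_R$ is the sum of their maxima. By \eqref{eq:dom}, the TLM maximum is the smallest of the three in each section. By compactness it is strictly below that of RM in the first section and that of LM in the second. \qed

\subsection{Proof of Theorem~\ref{thm:und}}\label{sec:und}
Upper bounds can only decrease, so we store the machine's configuration in the differences between bounds that tend to zero together. The next result gives a suitable recurrence.

\begin{lem}\label{lem:sim}
For every two-counter machine there are finite sets $\mathcal A_0,\dots,\mathcal A_d$ of positive rational vectors $a=(a_0,\dots,a_d)$ with $\sum_ja_j\le\frac14$ and the following property. From $n$ one can compute a rational $\xi^0\in(0,\eta]^{d+1}$ such that the sequence
\begin{equation}\label{eq:rec}
\xi_i^{t+1}=\frac1{\cos D}\,\min_{a\in\mathcal A_i}\sum_{j=0}^d a_j\sin\xi^t_j
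\end{equation}
satisfies $0<\xi^{t+1}_i\le\xi^t_i/2$. Moreover, $\Psi(\xi^t_0,\xi^t_2)$ is negative if the machine has halted on input $n$ within $t$ steps, and positive otherwise.
\end{lem}

\emph{The network.} Take variables $x_i,x_i'\in[-D,\xi^0_i]$ for $0\le i\le d$. For each $i$ and each $a\in\mathcal A_i$, impose
\begin{subequations}\label{eq:mach}
\begin{align}
\sin(x_i-D)+\sin D&\le\textstyle\sum_ja_j\sin x'_j, & x_i&\le y,\label{eq:m1}\\
\sin(x'_i-D)+\sin D&\le\textstyle\sum_ja_j\sin x_j, & x'_i&\le2D-\bar y.\label{eq:m2}
\end{align}
\end{subequations}
With bus angles $x_i$ and $-x_i'$, these have the form required in Sec.~\ref{sec:enc}. Add the detector with $x_+=x_0$, $x_-=x_2$, $\xi^0_+=\xi^0_0$ and $\xi^0_-=\xi^0_2$. Only angle limits depend on $n$.

The following points, with $y=0$ and $\bar y=2D$, are AC-feasible:
\begin{equation}\label{eq:ac}
\begin{aligned}
&\text{all } x_i=x_i'=0, &&(\alpha_+,\alpha_-)\in\{(2D,2D),\,(2D,\tfrac D2),\,(\tfrac D2,2D)\};\\
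&\text{all } x_i=x_i'=-D, &&\alpha_+=\alpha_-=D .
\end{aligned}
\end{equation}
The last one uses $\sum_ja_j\le2\cos D-1$. Consequently the lower bounds of $x_i$, $x_i'$ and $\alpha_\pm$ never move.

\emph{The invariant.} Let $\pi_i(\zeta)$ be the angle vector with $x_i=y=\zeta$, all other $x_j$ and all $x_j'$ zero, $\bar y=2D-\zeta$, and $\alpha_\pm=2D+x_\pm$. Define $\pi_i'(\zeta)$ in the same way with $x_i'=y=\zeta$. These vectors are affine in $\zeta$ and AC-feasible at $\zeta=0$. Let $\mathrm H_t$ be the following statement.
\begin{itemize}
\item In $B^t$, the upper bounds of $x_i$ and $x_i'$ are $\xi_i^t$, and those of $\alpha_+$ and $\alpha_-$ are $2D+\xi_0^t$ and $2D+\xi^t_2$.
\item $B^t$ contains every $\pi_i(\xi^t_i)$ and $\pi_i'(\xi_i^t)$, and the spurious point with all $x_j=x_j'=0$.
\end{itemize}
The second item accounts for the branches that carry difference constraints, whose bounds OBBT also tightens. Substitution into the ranges and difference constraints verifies $\mathrm H_0$.

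Assume $\mathrm H_t$ and $\Psi(\xi_0^t,\xi_2^t)>0$. By Lemma~\ref{lem:det}(c), $f^t=0$ and the spurious point lies in $B^{t+1}$.

The term $\sin(x_i-D)$ has the interval $[-2D,\xi_i^t-D]$, so $m=2D$. By \eqref{eq:tan}, its variable is at least $x_i\cos D-\sin D$. The variable for $\sin x_j'$ is at most $\sin\xi^t_j$. Hence \eqref{eq:m1} gives $x_i\le\xi_i^{t+1}$ on $\Omega(B^t)$. The same holds for $x_i'$, and \eqref{eq:d4} gives the corresponding bounds on $\alpha_\pm$.

These bounds are attained. The vector $\pi_i(\xi_i^{t+1})$ lies between $\pi_i(0)$ and $\pi_i(\xi^t_i)$, so it lies in $B^t$. Extend it to a point of $\Omega(B^t)$ as follows.
\begin{itemize}
\item In the sine inequalities with $x_i$ on the left, use Lemma~\ref{lem:K}(b) for the left term and Lemma~\ref{lem:K}(a) for the right terms. These inequalities hold by \eqref{eq:rec}.
\item In the other sine inequalities of \eqref{eq:mach}, use exact values. Their left sides vanish and their right sides are nonnegative. Exact values also satisfy \eqref{eq:d3}.
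\item In \eqref{eq:d1}, \eqref{eq:d2} and the cost, use the values on the chord. They are admissible because $K$ is convex. They satisfy both inequalities because $y$ and $\bar y$ have bounds $[0,2D]$, by \eqref{eq:ac} and the spurious point.
\end{itemize}
The same argument applies to $\pi_i'(\xi_i^{t+1})$. This proves $\mathrm H_{t+1}$, and part (a) follows from Lemma~\ref{lem:sim} by induction.

\emph{Halting.} Suppose the machine halts after $N$ steps. Then $\mathrm H_N$ holds and $\Psi(\xi_0^N,\xi_2^N)<0$. By Lemma~\ref{lem:det}(c) and (b), for $t>N$ every point of $\Omega(B^t)$ has $y=0$, $\bar y=2D$ and cost $f^*$. It therefore satisfies
\[
x_i,\,x_i'\in[-D,0],\qquad\alpha_\pm\in[D/2,2D],\qquad\alpha_\pm-x_\pm\in[D/2,2D].
\]
Every nonconstant branch angle is now one of these quantities, up to sign and an additive constant. The points \eqref{eq:ac} attain all the endpoints. So $B^{N+2}$ is the smallest box containing the AC-feasible set, and no later round can change it. \qed

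\subsubsection{Proof of Lemma~\ref{lem:sim}}
\emph{A piecewise linear step map.} Encode a configuration by $Z\in\mathbb Z^d$. Here $Z_1=1$, and $Z_2$ is $-1$ in the halting state and $+1$ otherwise. The counters are $Z_3$ and $Z_4$, and the remaining entries form the $0/1$ indicator of the state. For $X\in\mathbb R^d$ and $j\ge3$, put
\[
r_j(X)=\min\{X_1,\max\{0,3X_j-X_1\}\}.
\]
Suppose $X_1=1$ and $\|X-Z\|\le\frac13$. Then $r_j=\min\{Z_j,1\}$. The indicator of a given state and pattern of zero counters is therefore a minimum of three terms: the $r_j$ of the state, and either $r_j$ or $X_1-r_j$ for each counter.

The counter increments, the next state and the next $Z_2$ are integer linear combinations of these indicators. Let $F$ keep $X_1$, add the increments to $X_3$ and $X_4$, and replace the other entries by these combinations. Then $F$ is positively homogeneous. If $Z'$ is the successor of $Z$, then
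\begin{equation}\label{eq:stable}
\|F(X)-Z'\|\le\|X-Z\|\quad\text{whenever } X_1=1 \text{ and } \|X-Z\|\le\tfrac13 .
\end{equation}

\emph{Positive coefficients.} Consider functions $G-H$, where $G$ and $H$ are minima of finitely many rational linear forms. They are closed under rational linear combinations. They are also closed under minima and maxima, because
\[
\min\{G-H,\,G'-H'\}=\min\{G+H',\,G'+H\}-(H+H').
\]
So each $F_i$ has this form. Taking $G_0$ to be the sum of the subtracted parts, we obtain minima of rational linear forms $G_0,\dots,G_d$ with $F_i=G_i-G_0$.

For $\xi\in\mathbb R^{d+1}$ let $\Delta\xi=(\xi_i-\xi_0)_{i=1}^d$. Let the integer $C\ge1$ bound the absolute values of all coefficients in the forms defining the functions $G_i(\Delta\xi)$, and set
\[
\Phi_i(\xi)=3C\sum_{j=0}^d\xi_j+G_i(\Delta\xi),\qquad i=0,\dots,d.
\]
Each $\Phi_i$ is a minimum of linear forms with coefficients in $[2C,4C]$, and $\Delta\Phi(\xi)=F(\Delta\xi)$. Let $\Gamma=4C(d+1)$. Let $\mathcal A_i$ consist of the coefficient vectors of $\Phi_i$, divided by $8\Gamma^2$. Their entries sum to at most $\frac14$. With the sine applied entrywise, \eqref{eq:rec} reads
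\[
\xi^{t+1}=\gamma\,\Phi(\sin\xi^t),\qquad\gamma=\frac1{8\Gamma^2\cos D}\le\frac1{4\Gamma^2}.
\]

\emph{The trajectory.} Let $Z^t$ be the configuration after $t$ steps, and set
\[
\varepsilon=\frac{\eta}{100(n+1)^2},\qquad\xi^0_0=(n+1)\varepsilon,\qquad\xi_i^0=\xi_0^0+\varepsilon Z_i^0 .
\]
The entries of each $\xi^t$ are positive and within a factor 2 of one another. This holds for $t=0$ by construction, and for $t\ge1$ because of the coefficient range. With $M_t=\|\xi^t\|$, we get $M_0\le\eta$ and
\[
M_{t+1}\le\gamma\Gamma M_t\le M_t/4\le\xi_i^t/2 .
\]

Put $e_t=\xi_1^t-\xi_0^t$ and $\sigma_t=M_t^2/e_t$. We claim that
\begin{equation}\label{eq:track}
e_t>0,\qquad\sigma_t\le2^{-t}\frac{\eta}{25},\qquad\left\|\frac{\Delta\xi^t}{e_t}-Z^t\right\|\le\sum_{k<t}\sigma_k^2 .
\end{equation}
This holds for $t=0$, and the bound on $\sigma_k$ keeps the sum below $\frac13$. Assume it for $t$, and write $X=\Delta\xi^t$ and $Y=\Delta\sin\xi^t$. Then $e_t\le\|X\|\le M_t$ and $\|Y-X\|\le M_t^3/6\le e_t/2$. Hence $Y_1\ge e_t/2$, and
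\[
\left\|\frac Y{Y_1}-\frac X{e_t}\right\|\le\frac{M_t^3}{3e_t}\left(1+\frac{M_t}{e_t}\right)\le\sigma_t^2 .
\]
By homogeneity, $\Delta\xi^{t+1}=\gamma Y_1F(Y/Y_1)$. Thus $e_{t+1}=\gamma Y_1\ge\gamma e_t/2$ and $\sigma_{t+1}\le2\gamma\Gamma^2\sigma_t\le\sigma_t/2$. Applying \eqref{eq:stable} to $Y/Y_1$ completes the induction.

By \eqref{eq:psi}, $\Psi(\xi_0^t,\xi_2^t)/e_t$ differs by at most $\sigma_t\le\eta/25$ from
\[
\frac{\eta\sin D}{2}\cdot\frac{\xi_2^t-\xi_0^t}{e_t}.
\]
By \eqref{eq:track}, this quantity has the sign of $Z_2^t$ and absolute value at least $\frac13\eta\sin D>\eta/25$. So $\Psi(\xi_0^t,\xi_2^t)$ has the sign of $Z_2^t$. \qed

\section{A Monotone QC Relaxation}
Let $\widehat\Omega_R(B)$ be $\Omega_R(B)$ with two more constraints on each branch:
\begin{align}
(w_i,w_j,W_{ij})&\in\operatorname{conv}\{(v_i^2,v_j^2,v_iv_je^{\bm i\theta_{ij}}):(v,\theta)\in B\},\label{eq:Whull}\\
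(\theta_{ij},s_{ij})&\in\operatorname{conv}\{(\theta,\sin\theta):l\le\theta\le u\}.\label{eq:shull}
\end{align}
The first hull is studied in \cite{Chen,Coffrin17}. Adding it alone leaves Theorems~\ref{thm:rev} and~\ref{thm:und} true, because every relaxed point constructed above satisfies it. Adding \eqref{eq:shull} as well makes the usual fixed-point argument \cite{Coffrin15,Bordeaux} applicable.

\begin{thm}\label{thm:mono}
Run OBBT with $\widehat\Omega_R$ on a feasible instance. For all $t$,
\[
B^t_{\TLM}\subseteq B^t_{\RM}\cap B^t_{\LM}\qquad\text{and}\qquad f^t_{\TLM}\ge\max(f^t_{\RM},f^t_{\LM}).
\]
For each $R$, the limit $B^\infty=\bigcap_tB^t$ is the largest box in $B^0$ that a round leaves unchanged. The same holds for GO-OBBT with a common cost bound.
\end{thm}

\begin{proof}
The new constraints imply \eqref{eq:tan}, \eqref{eq:chord} and the LNCs. Apart from \eqref{eq:cos}, each remaining constraint that depends on $B$ places a group of variables in the convex hull of a fixed continuous image of $B$. For TLM, the groups for the products are $(v_i,v_j,\rho,c,W^R)$ and $(v_i,v_j,\rho,s,W^I)$. Such hulls shrink with $B$ and vary continuously with it. Constraint \eqref{eq:cos} also tightens continuously, since the cosine is concave and $(1-\cos m)/m^2$ decreases in $m$. Hence $\widehat\Omega_R$ is monotone in $B$, and $\bigcap_t\widehat\Omega_R(B^t)=\widehat\Omega_R(B^\infty)$.

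Monotonicity and \eqref{eq:dom} give the first assertion by induction. Each bound of $B^{t+1}$ is attained in the compact set $\widehat\Omega_R(B^t)$. A cluster point of these optimizers lies in $\widehat\Omega_R(B^\infty)$ and attains the limiting bound, so a round leaves $B^\infty$ unchanged. Any other unchanged box in $B^0$ lies in every $B^t$ by monotonicity. A cost bound does not depend on $B$ and affects none of these steps. \qed
\end{proof}

Theorem~\ref{thm:mono} defines $B^\infty$ by a first-order formula over the real field with the sine restricted to a bounded interval. That theory is decidable if Schanuel's conjecture holds, by a result of Macintyre and Wilkie (see \cite{Macintyre}). Under this conjecture, the monotone relaxations also make the limit computable.

\section{Conclusion}
Dominance between QC relaxations on fixed bounds does not carry over to iterated bound tightening, and the limit of the iteration cannot be computed in general. The cause is a tangent cut that moves with the bounds. The instances here are artificial, and we do not claim that this mechanism explains the particular discrepancies reported in \cite{Sundar}. Repeating those experiments with the monotone relaxations would test this, since any reversal that remained after the same number of rounds would have to be numerical. The computational complexity of the monotone limit remains open.

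\end{document}
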